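\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\reals}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ea}{\epsilon_{\mathrm a}}
\newcommand{\er}{\epsilon_{\mathrm r}}
\newcommand{\Acikmese}{A\c{c}{\i}kme\c{s}e}
\DeclareMathOperator{\diam}{diam}

\title{A Corrected Overlap Theorem for Multiparametric Mixed-integer Convex
  Programming, with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Malyuta and \Acikmese{} state that their partitioning algorithm for
  multiparametric mixed-integer convex programs terminates if and only if a
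  quantity called the overlap is positive. We show that both implications are
  false, already for mixed-integer linear programs with one parameter. We then
  prove two corrected versions, assuming lower semicontinuous optimal costs, a
  hypothesis that cannot be omitted. The first keeps the overlap condition, the
  acceptance test and the form of the output, and simplifies the choice of the
  binary variables. Its proof is a single covering argument. The second leaves
  the algorithm untouched, and recovers the equivalence when both sides are
  required for all tolerances and all parameter polytopes in an open set.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{redictive} control of a hybrid system calls for the solution of
a mixed-integer convex program (MICP) at every sampling instant \cite{BM}.
Explicit methods move this work off-line by storing a solution for each cell of
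a partition of the state space \cite{AB}. When the partition is built by
repeated subdivision, one must know that the subdivision stops.

For convex programs, approximate explicit solutions were built on simplices by
Bemporad and Filippi \cite{BF} and on boxes by Johansen \cite{J}. For MICPs,
Malyuta et al.\ \cite{MACB} bisect simplices until each admits a feasible binary
vector. Malyuta and \Acikmese{} \cite{MA} refine that partition until a
suboptimality tolerance is met. Their main result \cite[Theorem~3]{MA} says that
the refinement terminates exactly when the regions in which the binary vectors
are near-optimal have positive overlap. The argument combines a non-cycling
lemma, a bound on the variation of the cost, and the convergence of the
algorithm of \cite{MACB}. We know of no other proof and of no earlier
correction.

We do not prove that theorem as stated, because it is false in both directions.
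Besides the counterexamples, this paper offers two replacements.
Theorem~\ref{thm:main} proves the stated equivalence for an algorithm that
chooses the binary vector afresh on each cell. None of the three ingredients
above is then needed: a constant locally separates a good cost from the
acceptance threshold, and compactness finishes the proof.
Theorem~\ref{thm:original} gives a form of the equivalence that holds for the
original algorithm. Both assume lower semicontinuity, in place of the continuity
that \cite{MA} infers from convexity. The counterexamples concern termination
only. Any partition that the original algorithm does return has the guarantee
claimed in \cite{MA}.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:algorithms}
describes the two algorithms. The corrected theorems are proved in
Section~\ref{sec:properties}. The counterexamples are in
Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes.

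\textit{Notation}: We write $\mathbb I=\{0,1\}$, $\mathbb B$ for the closed
Euclidean unit ball, and $\mathcal V(\cR)$ for the vertex set of a polytope
$\cR$. Sums of sets are Minkowski sums. The phrase \emph{near $\theta$} means on
some neighborhood of $\theta$ relative to the parameter set $\Theta$.

\section{Problem Formulation}
\label{sec:problem}

The setting is that of \cite{MA}. For a parameter $\theta\in\reals^p$ and a
\emph{commutation} $\delta\in\mathbb I^m$, let
\begin{equation*}
  \begin{aligned}
    V_\delta^*(\theta)=\min_{x\in\reals^n}~&f(\theta,x,\delta)\\
    \text{s.t.}~&g(\theta,x,\delta)=0,\quad h(\theta,x,\delta)\in\mathcal K.
  \end{aligned}
\end{equation*}
Here $f$ is finite and convex, $g$ and $h$ are affine in $(\theta,x)$, and
$\mathcal K$ is a convex cone. The minimum is taken to be attained when $\delta$
is feasible at $\theta$, and is $+\infty$ otherwise. Each $V_\delta^*$ is
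convex, being a partial minimum of a convex function. The optimal cost is
$V^*=\min_\delta V_\delta^*$, and $\Theta^*$ is the set where it is finite. The
set to be partitioned is a full-dimensional polytope $\Theta\subseteq\Theta^*$,
of diameter $D$.

Given tolerances $\ea,\er\ge0$, define the continuous increasing function
\begin{equation*}
  \phi(v)\triangleq v+\max\{\ea,\er v\}.
\end{equation*}

\begin{definition}[\cite{MA}]
  \label{def:overlap}
  A commutation $\delta$ is \emph{$\epsilon$-suboptimal} at $\theta$ if
  $V_\delta^*(\theta)<\phi(V^*(\theta))$. The \emph{overlap} $\gamma$ is the
  supremum of the radii $r\ge0$ such that, for every $\theta\in\Theta$, one
  commutation is $\epsilon$-suboptimal throughout
  $(\theta+r\mathbb B)\cap\Theta$. It is zero if there is no such radius.
\end{definition}

The next hypothesis is in force everywhere except in Example~\ref{ex:lsc}, which
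shows why it is needed.

\begin{assumption}
  \label{as:lsc}
  Every $V_\delta^*:\reals^p\to\reals\cup\{+\infty\}$ is lower semicontinuous.
\end{assumption}

It holds, for instance, if $\mathcal K$ is closed and the constraints confine
$x$ to a fixed bounded set, as one sees by taking a convergent subsequence of
minimizers. It implies that $V^*$ and $\phi\circ V^*$ are lower semicontinuous.
It allows $V^*$ to jump.

\section{Explicit Solution}
\label{sec:algorithms}

\subsection{Acceptance Test and Bisection}

Let $\delta$ be feasible on a simplex $\cR$, and let $\bar V_\delta$ be the
affine function that agrees with $V_\delta^*$ on $\mathcal V(\cR)$. Convexity
gives $V_\delta^*\le\bar V_\delta$ on $\cR$. The pair $(\cR,\delta)$ is accepted
if
\begin{equation}
  \label{eq:test}
  \bar V_\delta(\theta)<\phi(V^*(\theta))\quad\text{for all }\theta\in\cR.
\end{equation}
This is the test of \cite{MA}, where it is phrased as infeasibility of the MICP
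$(\bar{\mathrm E}_\delta^{\cR})$. On an accepted cell, interpolating the
minimizers at the vertices gives a feasible $x$ of cost at most
$\bar V_\delta(\theta)$, hence an explicit solution within tolerance
\cite{BF,MA}.

To \emph{bisect} a simplex is to cut it in two at the midpoint of a longest
edge. Kearfott \cite{K} proved that a simplex $\cR_k$ obtained from a
$p$-simplex $\cR_0$ by $k$ successive bisections satisfies
\begin{equation}
  \label{eq:shrink}
  \diam\cR_k\le(\sqrt3/2)^{\lfloor k/p\rfloor}\diam\cR_0.
\end{equation}
For termination we need only that diameters tend to zero uniformly, which is
elementary. Every new edge is a half of, or a median onto, a longest edge, so
its length is at most $(\sqrt3/2)\diam\cR_0$. Each bisection removes one edge
longer than this, if there is one. Thus $p(p+1)/2$ bisections shrink the
diameter by the factor $\sqrt3/2$.

\subsection{The Original Algorithm}

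When \eqref{eq:test} fails, the algorithm of \cite{MA} looks for a commutation
$\delta'\ne\delta$, feasible on all of $\cR$, and a point $\theta'\in\cR$ with
\begin{equation}
  \label{eq:swap}
  \bar V_\delta(\theta')\ge\phi(V_{\delta'}^*(\theta')).
\end{equation}
We call such a pair a \emph{challenger}. It is a solution of problem
$(\bar{\mathrm D}_\delta^{\cR})$ in \cite{MA}. Bisection is skipped if
\begin{equation}
  \label{eq:flat}
  \max_{\cR}V_\delta^*-\min_{\cR}V_\delta^*
  <\max\{\ea,\er V_{\delta'}^*(\theta')\}.
\end{equation}
Algorithm~\ref{alg:old} restates the procedure. Its first two lines are
\cite[Algorithm~2]{MACB}. The order in which nodes are processed plays no role
below.

\begin{algorithm}
  \caption{The algorithm of \cite{MA}.}
  \label{alg:old}
  \begin{algorithmic}[1]
    \State Triangulate $\Theta$ using its vertices, and keep bisecting any cell
    on which no single commutation is feasible
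    \State Open a node $(\cR,\delta)$ for each cell, with $\delta$ feasible on
    $\cR$
    \While{some node $(\cR,\delta)$ is open}
    \If{\eqref{eq:test} holds}
    \State Make it a leaf
    \ElsIf{there is no challenger}
    \State Bisect $\cR$ and pass $\delta$ to both halves
    \Else
    \State Take any challenger $(\delta',\theta')$
    \If{\eqref{eq:flat} holds}
    \State Replace the node by $(\cR,\delta')$
    \Else
    \State Bisect $\cR$ and pass $\delta'$ to both halves
    \EndIf
    \EndIf
    \EndWhile
  \end{algorithmic}
\end{algorithm}

\subsection{A Simpler Selection Rule}

Rule \eqref{eq:swap} ignores any improvement smaller than a full tolerance. We
instead take the commutation with the least worst-case cost on a slightly padded
cell,
\begin{equation*}
  \cR^+\triangleq(1-t)\cR+t\Theta,\qquad t=\diam\cR/D\in(0,1].
\end{equation*}
Since $\Theta$ is convex and $tD=\diam\cR$,
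\begin{equation}
  \label{eq:pad}
  \cR\subseteq\cR^+\subseteq\Theta,\qquad\diam\cR^+\le2\diam\cR.
\end{equation}
The selection problem is
\begin{equation}
  \label{eq:select}
  \min_{\delta\in\mathbb I^m}~\max_{\theta\in\cR^+}V_\delta^*(\theta).
\end{equation}
By convexity, the maximum is attained at one of the points $(1-t)v+tw$ with
$v\in\mathcal V(\cR)$ and $w\in\mathcal V(\Theta)$. So \eqref{eq:select} is one
MICP with a copy of $x$ for each such point. It is the vertex feasibility
program of \cite{MACB}, posed on $\cR^+$ and equipped with a cost.

\begin{algorithm}
  \caption{Select, test, bisect.}
  \label{alg:new}
  \begin{algorithmic}[1]
    \State Triangulate $\Theta$ and open a node for each cell
    \While{some node $\cR$ is open}
    \State $\hat\delta\gets$ any minimizer of \eqref{eq:select}
    \If{the minimum is finite and $(\cR,\hat\delta)$ passes \eqref{eq:test}}
    \State Make $(\cR,\hat\delta)$ a leaf
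    \Else
    \State Bisect $\cR$
    \EndIf
    \EndWhile
  \end{algorithmic}
\end{algorithm}

\section{Properties}
\label{sec:properties}

\subsection{Convergence}

Boundary points are handled by a classical lemma. Part (b) is due to Gale, Klee
and Rockafellar \cite{GKR}.

\begin{lemma}
  \label{lem:polytope}
  Let $\cQ$ be a polytope, $\theta\in\cQ$ and $\cQ_t=(1-t)\theta+t\cQ$.
  \begin{enumerate}
  \item[(a)] For $0<t\le1$, $\cQ_t$ is a neighborhood of $\theta$ in $\cQ$.
  \item[(b)] A convex function $F$ on $\cQ$ that is finite on a neighborhood of
    $\theta$ in $\cQ$ is upper semicontinuous at $\theta$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) If $\cQ$ is given by finitely many inequalities $a^{\mathsf T}y\le b$,
  then $\cQ_t$ is given by $a^{\mathsf T}y\le(1-t)a^{\mathsf T}\theta+tb$. Each
  of these is either unchanged or strict at $\theta$.

  (b) Choose $s\in(0,1]$ with $F$ finite on $\cQ_s$, and let $M$ be its largest
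  value at a vertex of $\cQ_s$. Then $F\le(1-t)F(\theta)+tM$ on the neighborhood
  $\cQ_{st}$. Let $t\to0$.
\end{proof}

\begin{theorem}
  \label{thm:main}
  Algorithm~\ref{alg:new} terminates if and only if $\gamma>0$. Both are
  equivalent to the following condition:
  \begin{enumerate}
  \item[$(*)$] every $\theta\in\Theta$ has a commutation that is
    $\epsilon$-suboptimal at $\theta$ and feasible near $\theta$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Positive overlap gives $(*)$ by definition. So does termination. Each $\theta$
  then lies in a leaf $\cR$, whose commutation is $\epsilon$-suboptimal at
  $\theta$ by \eqref{eq:test}. It is also feasible on
  $\cR^+\supseteq(1-t)\theta+t\Theta$, a neighborhood of $\theta$ by
  Lemma~\ref{lem:polytope}(a).

  Conversely, assume $(*)$. Given $\theta$, take its commutation $\delta$ and a
  number $c$ strictly between $V_\delta^*(\theta)$ and $\phi(V^*(\theta))$. At
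  $\theta$, the function $V_\delta^*$ is upper semicontinuous by
  Lemma~\ref{lem:polytope}(b), and $\phi\circ V^*$ is lower semicontinuous.
  Hence
  \begin{equation}
    \label{eq:separate}
    V_\delta^*<c<\phi\circ V^*
  \end{equation}
  on a relatively open neighborhood of $\theta$. These neighborhoods cover the
  compact set $\Theta$. By Lebesgue's number lemma, there is $\rho\in(0,D]$ such
  that every subset of $\Theta$ of diameter at most $\rho$ lies in one of them.
  In particular, $\gamma\ge\rho/2>0$.

  If $\diam\cR\le\rho/2$, then by \eqref{eq:pad} some $\delta$ and $c$ satisfy
  \eqref{eq:separate} on all of $\cR^+$. The selected $\hat\delta$ therefore
  obeys
  \begin{equation*}
    \bar V_{\hat\delta}\le\max_{\cR^+}V_{\hat\delta}^*
    \le\max_{\cR^+}V_\delta^*<c<\phi\circ V^*\quad\text{on }\cR,
  \end{equation*}
  and $\cR$ becomes a leaf. By \eqref{eq:shrink} the tree has bounded depth, so
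  the algorithm terminates.
\end{proof}

The sufficiency argument uses nothing about $\cR^+$ beyond \eqref{eq:pad}.
Positive overlap thus guarantees termination with $\cR^+=\cR$ as well. The only
purpose of the padding is to make termination a certificate that $\gamma>0$, and
a user who wants just the partition may omit it.

\subsection{Convergence of the Original Algorithm}

Under positive overlap, Algorithm~\ref{alg:old} can fail only by holding a
commutation that is too costly to accept but too cheap to displace.

\begin{definition}
  A \emph{trap} is a point $\theta\in\Theta$ and a commutation $\delta$ feasible
  at $\theta$ such that $\phi(V^*(\theta))\le V_\delta^*(\theta)$, while
  $V_\delta^*(\theta)<\phi(V_{\delta'}^*(\theta))$ for every $\delta'$ that is
  feasible near $\theta$.
\end{definition}

The next proof follows a nested sequence of cells, as is usual in branch and
bound \cite{HT}. The descent of $\min_{\cR}V_\delta^*$ in its first paragraph is
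the idea of \cite[Lemma~1]{MA}.

\begin{lemma}
  \label{lem:trap}
  If $\ea>0$, $\gamma>0$ and there is no trap, then Algorithm~\ref{alg:old}
  terminates.
\end{lemma}

\begin{proof}
  The initialization stops, because every cell of diameter below $\gamma$ has a
  feasible commutation. Inequalities \eqref{eq:swap} and \eqref{eq:flat}
  together give $V_{\delta'}^*(\theta')<\min_{\cR}V_\delta^*$. A replacement
  without bisection thus lowers this minimum, so no cell is processed more than
  $2^m$ times. If the run is infinite, K\H{o}nig's lemma and \eqref{eq:shrink}
  give an infinite chain of nodes $(\cR_k,\delta_k)$, each produced by the one
  before, whose cells shrink to a point $\theta$.

  Each commutation in the chain is feasible on some $\cR_j$. Its cost,
  restricted to $\cR_j$, is continuous at $\theta$ by Assumption~\ref{as:lsc}
  and Lemma~\ref{lem:polytope}(b). So, for large $k$, all these finitely many
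  costs differ on $\cR_k$ from their values at $\theta$ by at most $\eta_k$,
  where $\eta_k\to0$. If step $k$ has a challenger, \eqref{eq:swap} gives
  \begin{equation*}
    V_{\delta_{k+1}}^*(\theta)\le V_{\delta_k}^*(\theta)-\ea+2\eta_k,
  \end{equation*}
  and otherwise $\delta_{k+1}=\delta_k$. Once $2\eta_k<\ea$, each challenger
  causes a strict descent among finitely many values. Eventually, then, there is
  no challenger and $\delta_k$ equals a fixed $\delta$.

  Test \eqref{eq:test} fails at some $y_k\in\cR_k$, so
  $\phi(V^*(y_k))\le V_\delta^*(\theta)+\eta_k$ for large $k$. Lower
  semicontinuity yields $\phi(V^*(\theta))\le V_\delta^*(\theta)$. Any
  $\delta'\ne\delta$ that is feasible near $\theta$ is feasible on $\cR_k$ for
  large $k$. As $(\delta',\theta)$ is not a challenger,
  $V_\delta^*(\theta)\le\bar V_\delta(\theta)<\phi(V_{\delta'}^*(\theta))$.
  Finally, $V_\delta^*(\theta)<\phi(V_\delta^*(\theta))$ because $\ea>0$. Thus
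  $(\theta,\delta)$ is a trap.
\end{proof}

\begin{theorem}
  \label{thm:original}
  Let the tolerances range over $\ea>0$, $\er\ge0$.
  \begin{enumerate}
  \item[(a)] For fixed $\Theta$, if $\gamma>0$ for all tolerances, then
    Algorithm~\ref{alg:old} terminates for all tolerances.
  \item[(b)] Let $\Theta$ range over the full-dimensional polytopes in an open
    set $\Omega\subseteq\Theta^*$. Algorithm~\ref{alg:old} terminates for all
    $\Theta$ and all tolerances if and only if $\gamma>0$ for all $\Theta$ and
    all tolerances.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (a) Apply $(*)$ with $\er=0$ and $\ea\to0$. There are finitely many
  commutations, so each $\theta$ has a $\delta'$ that is feasible near $\theta$
  and satisfies $V_{\delta'}^*(\theta)=V^*(\theta)$. This $\delta'$ rules out a
  trap at $\theta$ for every tolerance, and Lemma~\ref{lem:trap} applies.

  (b) Sufficiency follows from (a). For necessity, fix the tolerances and
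  $\theta\in\Omega$. Run the algorithm on a small simplex in $\Omega$ in which
  the barycentric coordinates of $\theta$ are positive and linearly independent
  over $\mathbb Q$. All vertices produced by bisection have rational barycentric
  coordinates. Every facet of every cell therefore satisfies a nontrivial
  homogeneous rational linear equation in these coordinates, and so misses
  $\theta$. Hence $\theta$ is interior to a leaf, whose commutation is
  $\epsilon$-suboptimal on a ball around $\theta$. So $(*)$ holds on every
  $\Theta\subseteq\Omega$, and Theorem~\ref{thm:main} gives $\gamma>0$.
\end{proof}

By $(*)$, part (a) applies whenever every commutation is feasible on all of
$\Theta$.

\subsection{Complexity}

The covering argument also bounds the depth of the partition tree.

\begin{corollary}
  Let $\gamma>0$ and let $\rho$ be as in the proof of Theorem~\ref{thm:main}.
  Every leaf of Algorithm~\ref{alg:new} is reached after at most
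  $p\lceil\log_{2/\sqrt3}(2D/\rho)\rceil$ bisections.
\end{corollary}

\begin{proof}
  By \eqref{eq:shrink}, a cell at that depth has diameter at most $\rho/2$, so
  it is accepted.
\end{proof}

The scale $\rho$ is not the one behind the condition number of \cite{MA}, so
this bound is not directly comparable with the one stated there.

\section{Counterexamples}
\label{sec:examples}

The first two examples refute the two directions of \cite[Theorem~3]{MA}. They
are mixed-integer linear programs, with $x$ fixed at zero, and they satisfy
Assumption~\ref{as:lsc}. Their outcome does not depend on any choice made by a
solver.

\begin{example}[Positive overlap without termination]
  \label{ex:sufficiency}
  Take $\Theta=[0,5]$, $\ea=3$ and any $\er\in[0,3/4]$. For
  $\delta\in\mathbb I^2$ put $k=\delta_1+\delta_2$, and minimize $4-2k$ subject
  to $\theta+2k\le6$. Then $V^*$ equals $0$ on $[0,2]$, $2$ on $(2,4]$ and $4$
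  on $(4,5]$, and $\phi(v)=v+3$ at these values. This gives:
  \begin{center}
    \begin{tabular}{cccc}
      $k$ & cost & feasible on & $\epsilon$-suboptimal on\\
      \hline
      $0$ & $4$ & $[0,5]$ & $(2,5]$\\
      $1$ & $2$ & $[0,4]$ & $[0,4]$\\
      $2$ & $0$ & $[0,2]$ & $[0,2]$
    \end{tabular}
  \end{center}
  The set $(\theta+\mathbb B)\cap\Theta$ lies in $[0,4]$ if $\theta\le3$, and in
  $(2,5]$ if $\theta>3$. Hence $\gamma\ge1$.

  Only $k=0$ is feasible on all of $\Theta$, so Algorithm~\ref{alg:old} starts
  from the single node $(\Theta,(0,0))$. Consider any node with $k=0$ whose cell
  contains the point $2$. It fails \eqref{eq:test} there, since $4\ge\phi(0)=3$.
  Its endpoints have the form $5j/2^i$, so the point $2$ is interior and $k=2$
  is not feasible on the whole cell. Nor does $k=1$ give a challenger, since
  $4<\phi(2)=5$. The cell is bisected with $k=0$ retained, and one half again
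  contains $2$. The algorithm never stops.

  The step that fails in \cite{MA} is the inference that a challenger exists
  once a rejected cell fits inside an overlap ball. Algorithm~\ref{alg:new}
  stops here after one bisection, with $k=1$ on $[0,5/2]$ and $k=0$ on
  $[5/2,5]$.
\end{example}

\begin{example}[Termination with zero overlap]
  \label{ex:necessity}
  Take $\Theta=[-1,1]$, $\delta\in\mathbb I$, zero cost, the constraint
  $2\delta-2\le\theta\le2\delta$, and any $\ea>0$. Neither commutation is
  feasible near $0$, so $\gamma=0$. The initialization of
  Algorithm~\ref{alg:old} bisects once and opens the nodes $([-1,0],0)$ and
  $([0,1],1)$. Both pass \eqref{eq:test}, so the algorithm terminates.
\end{example}

These examples also show that Theorem~\ref{thm:original}(b) becomes false if
either the tolerances or $\Theta$ are held fixed. Take $\Omega=(-\infty,6)$ in
the first and $\Omega=(-2,2)$ in the second.

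\begin{example}[Assumption~\ref{as:lsc} cannot be omitted]
  \label{ex:lsc}
  Take $\Theta=[0,1]$ and $\ea=1/2$. For every $\delta$, minimize $x_1$ subject
  to
  \begin{equation*}
    x_1\ge0,\qquad
    \begin{bmatrix}\theta&1-x_1\\1-x_1&x_2\end{bmatrix}\succeq0.
  \end{equation*}
  At $\theta=0$ the constraint forces $x_1=1$, while for $\theta>0$ the point
  $x=(0,1/\theta)$ is feasible. So $V^*(0)=1$ and $V^*=0$ on $(0,1]$. Every
  commutation is optimal everywhere, and $\gamma=\infty$. Yet any finite
  partition has a cell $[0,b]$ with $b>0$, on which
  $\bar V_\delta(b/2)=1/2=\phi(V^*(b/2))$. This cell fails \eqref{eq:test}, so
  no algorithm that uses this test can terminate.
\end{example}

\section{Conclusion and Future Work}
\label{sec:conclusion}

For a fixed parameter set and fixed tolerances, positive overlap is neither
necessary nor sufficient for the algorithm of \cite{MA} to terminate. With lower
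semicontinuous costs, it becomes both once the commutation is chosen by its
worst-case cost on a padded cell, and the proof reduces to one open cover. The
original algorithm satisfies the equivalence in the quantified form of
Theorem~\ref{thm:original}. A computable lower bound on $\rho$ would turn the
depth bound into an estimate of the partition size available before the
algorithm is run.

\end{document}
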